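# Grey-Box Learning by First Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grey box is the product of a known automaton with $m$ states and an unknown automaton with at most $n$ states, where only the product can be tested. Elkind, Genest, Peled and Qu showed that it can be learned with a number of tests independent of $m$. We derive this result from one elementary fact: $N$ languages have at most $N-1$ first differences. The same fact bounds both the number and the length of the tests, and all tests can be chosen in advance. Our length bound $(2n-1)m$ is optimal and corrects the original bound $nm$, which is false. Over $k$ letters, skipping tests with known outcomes leaves at most $2^{nk\log n}$ tests for $n\ge2$, as originally stated. A lower bound shows that this exponent has the right order.

## 1 Introduction

A system often contains a component that has no model and cannot be run in isolation. Black box checking [10], which combines automata learning [2] with conformance testing [11, 6], can be applied to the whole system. Its worst-case cost is then exponential even in the size of the known parts.

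Elkind, Genest, Peled and Qu [7] showed how to avoid this cost. Their main result (Proposition 6 of [7]) concerns the product of a known automaton of size $m$ and an unknown one of size at most $n$, over $k$ letters. It states that the product can be learned with $2^{nk\log n}$ tests of length at most $nm$. They also give a lower bound of $2^{\Omega(nk)}$ tests. Their upper bound has three ingredients: a count of the possible black boxes, an adaptive knockout among them, and a bound on the length of distinguishing words. The last is used without proof, and is a form of Moore's theorem [9].

In this paper, we replace both the knockout and Moore's theorem by a single lemma, applied twice. The algorithm just tests the first word on which each pair of possible products differs. The complete proof is Section 4.2. It uses no outside result, and gives the stronger conclusion that no test needs to depend on an earlier answer.

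The constants of [7] need some care.

- The length $nm$ cannot be achieved: for all $n\ge2$ and $m\ge 1$, tests of length $(2n-1)m$ can be necessary (Proposition 3). We prove exactly this length.
- The count of black boxes in [7] overlooks that transitions may be absent. There are $(n+1)^{nk}$ transition tables, and the stated number of tests is false for $n=1$. It is nevertheless true for every $n\ge2$. This needs an additional counting argument, which has no counterpart in [7] and is given in Section 4.3.

We also reprove the lower bound of [7], and raise it to $2^{\Omega(nk\log n)}$ using another white box of polynomial size.

The tools are not new. Our lemma is an ordered form of Bondy's theorem [4]. Câmpeanu, Moreira and Reis [5, Theorems 10 and 11] state it for the quotients of one regular language, and show that the resulting set of words is closed under suffixes. Our length argument is theirs, carried out separately for each state of the white box. Larrauri and Bloem [8, Theorem 1] give a similar length bound for Mealy machines under input restrictions. The simplification here comes from applying the lemma to the family of all possible products as well, so that it carries the whole proof.

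## 2 Preliminaries

Let $\Sigma$ be an alphabet of $k\geq 1$ letters. Logarithms are binary. As in [7], an *automaton* is deterministic, may have missing transitions, and has only accepting states. Its *size* is its number of states. We write $L_s$ for the set of words executable from a state $s$, and $L(\mathcal A)$ for this set at the initial state of $\mathcal A$. These languages contain the empty word and are closed under prefixes.

We order words by length, and words of equal length alphabetically. A proper prefix of a word is smaller than that word, and $v'<v$ implies $uv'<uv$.

The *first difference* $d(K,L)$ of two distinct languages is the least word that belongs to exactly one of them. For a family $F$ of languages, let
$$D(F)=\{\,d(K,L) : K,L\in F,\ K\ne L\,\}.$$

## 3 The Model

We are given a *white box* $\mathcal W$ of size $m$, and a bound $n$ on the size of an unknown *black box* $\mathcal B$. The boxes synchronize on shared letters. Adding a loop at every state of a box for each letter outside its alphabet does not change the product. We may therefore assume that both use $\Sigma$, so that
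$$L(\mathcal B\times\mathcal W)=L(\mathcal B)\cap L(\mathcal W).$$

A *test* asks whether a word belongs to this language. To *learn* the product is to find $\mathcal B^*$ with $L(\mathcal B^*\times\mathcal W)=L(\mathcal B\times\mathcal W)$. We measure the number and length of the tests. Our lower bounds hold even if a test reveals its longest executable prefix.

A *candidate* is an automaton with states $1,\dots,n$ and initial state $1$. Its transition table has $nk$ entries, each holding a state or a blank, so there are $(n+1)^{nk}$ candidates. After adding unreachable states and renaming, $\mathcal B$ is one of them.

## 4 Testing a Grey Product

We first show what no algorithm can improve. The upper bounds of Sections 4.2 and 4.3 do not depend on this part.

### 4.1 Lower Bounds

We use the standard adversary for combination locks [9, 3]. Fix a letter $y$, and call a word of $L(\mathcal W)$ a *key* if it contains $y$.

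**Lemma 1** *Suppose that $y$ occurs in keys only as the last letter, and that $\mathcal B_1,\dots,\mathcal B_N$ accept all words without $y$. Suppose also that each key is accepted by exactly one $\mathcal B_i$, and that each $\mathcal B_i$ accepts a key. Then learning the product takes at least $N-1$ tests in the worst case.*

*Proof.* The $N$ products have distinct languages. Answer every test as if the black box accepted exactly the words without $y$. At most one prefix of a test is a key, so each answer rules out at most one $\mathcal B_i$. □

The first application is Proposition 4 of [7]. We keep its construction but arrange the letters in pairs, which removes the need for Stirling's formula.

**Proposition 1** *Let $\Sigma=\Gamma\cup\{x,y\}$, where $|\Gamma|=2t\ge2$ and $x,y\notin\Gamma$. For each $n\ge1$ there is a white box of size $n(t+1)+1\le n|\Gamma|^2$ for which black boxes of size $n+1$ require $2^{nt}-1$ tests.*

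*Proof.* Write $\Gamma=\{a_1,b_1,\dots,a_t,b_t\}$. Let $\mathcal W$ accept the prefixes of the words
$$u_1xu_2x\cdots xu_ny,\qquad u_i\in(a_1+b_1)\cdots(a_t+b_t).$$
It only has to count the letters read.

For each key, take a black box with states $1,\dots,n,\dagger$, starting in $1$. State $i$ loops on the letters of $u_i$, the letter $x$ leads from $i<n$ to $i+1$, and the only $y$-transition is a loop at $n$. All remaining moves on letters other than $y$ lead to $\dagger$. This box accepts its own key. Any other key sends it to $\dagger$, where $y$ is refused. Lemma 1 applies. □

The next bound closes the logarithmic gap in the exponent. The idea is to make a key spell out a whole transition table.

**Proposition 2** *For $n\ge2$ and $k\ge4$ there is a white box of size $O(n^2k)$ for which black boxes of size $n$ require $(n-1)^{(n-1)(k-3)}-1$ tests.*

*Proof.* Let $R=\{0,\dots,n-2\}$, with addition modulo $n-1$, and write $\Sigma=\Gamma\cup\{x,c,y\}$ with $|\Gamma|=k-3$. Let $\mathcal W$ accept the prefixes of the words in
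$$\Big(\prod_{(i,a)\in R\times\Gamma}x^i\,a\,x^*\,c\Big)\,y,$$
where the factors come in a fixed order. This takes $i+2$ states for the factor $(i,a)$, and two more at the end.

For each $f:R\times\Gamma\to R$, let $\mathcal B_f$ have states $R\cup\{\dagger\}$ and start in $0$. From $i\in R$, the letter $x$ leads to $i+1$, and $a\in\Gamma$ leads to $f(i,a)$. The letter $c$ loops at $0$ and sends the other states to $\dagger$. The state $\dagger$ loops on all letters except $y$, and the only $y$-transition is a loop at $0$.

The word $x^iax^jc$ leads from $0$ back to $0$ if $f(i,a)\equiv-j \pmod{n-1}$, and to $\dagger$ otherwise. Hence each key is accepted by exactly one $\mathcal B_f$, and each $\mathcal B_f$ accepts a key. Lemma 1 applies. □

For the length of the tests, we take a standard extremal example for Moore's theorem and let the white box slow it down.

**Proposition 3** *For $n\ge2$ and $m\ge1$, there are a white box of size $m$ and two black boxes of size $n$, over $\{a,b,c\}$, whose products first differ on a word of length $(2n-1)m$.*

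*Proof.* Both black boxes have states $0,\dots,n-1$ and start in $0$. The letter $c$ loops everywhere, the only $b$-transition is a loop at $n-1$, and $a$ leads from $i<n-1$ to $i+1$. From $n-1$, the letter $a$ leads to $0$ in the first box and to $1$ in the second.

After $j<2n-2$ occurrences of $a$, each box is in state $n-1$ exactly when $j=n-1$. After $2n-2$ occurrences, only the second is there. So a distinguishing word contains at least $2n-2$ letters $a$ and one letter $b$.

Let $\mathcal W$ accept the prefixes of the words in $(c^{m-1}(a+b))^*$. A distinguishing word in $L(\mathcal W)$ then has length at least $(2n-1)m$, and $(c^{m-1}a)^{2n-2}c^{m-1}b$ attains this length. □

*Remark 1.* For $n=1$, the bound $2^{nk\log n}$ allows a single test. This is too few when $k\ge2$ and $L(\mathcal W)=\Sigma^*$: if the first letter of the test is refused, nothing is known about the other letters.

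### 4.2 An Algorithm Based on First Differences

**Lemma 2** *A family $F$ of $N\ge1$ languages has $|D(F)|\le N-1$.*

*Proof.* Insert the languages one at a time. When inserting $L$, choose an earlier $K$ with $d(L,K)$ as large as possible. If an earlier $K'$ has $d(L,K')<d(L,K)$, then $L$ and $K$ agree up to and including $d(L,K')$, so $d(L,K')=d(K,K')$. Thus $d(L,K)$ is the only first difference that can be new. □

**Proposition 4** *From $n$ and a white box $\mathcal W$ of size $m$, one can compute fewer than $(n+1)^{nk}$ tests, each of length at most $(2n-1)m$, that suffice to learn $\mathcal B\times\mathcal W$ for every $\mathcal B$ of size at most $n$.*

*Proof.* Let $F$ be the family of languages $L(\mathcal C\times\mathcal W)$, where $\mathcal C$ ranges over the candidates. Test the words of $D(F)$. Any two members of $F$ differ on one of these words, so any candidate consistent with the answers is a correct output. By Lemma 2 there are fewer than $|F|\le(n+1)^{nk}$ tests.

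Now consider a test $w=d(L(\mathcal C\times\mathcal W),L(\mathcal C'\times\mathcal W))$. For a state $q$ of $\mathcal W$, let $F_q$ consist of the languages $L_r\cap L_q$, where $r$ ranges over the $2n$ states of $\mathcal C$ and $\mathcal C'$.

Write $w=uv$ with $v$ nonempty. One product accepts $w$, hence $u$. Since $u<w$, so does the other. Let $s,s',q$ be the states of $\mathcal C,\mathcal C',\mathcal W$ after $u$. The products differ on $uv$ and agree on $uv'$ for all $v'<v$, that is,
$$v=d(L_s\cap L_q,\ L_{s'}\cap L_q)\in D(F_q).$$
So the $|w|$ nonempty suffixes of $w$ all lie in $\bigcup_q D(F_q)$. By Lemma 2 again, $|w|\le(2n-1)m$. In particular, $D(F)$ can be computed by a finite search. □

### 4.3 Skipping Tests

Proposition 4 uses no more tests than the worst-case bound $|F|-1$ for a knockout. Counting candidates cannot give the constant $2^{nk\log n}=n^{nk}$, even up to equivalence. For instance, take $n=2$ and the tables in which a fixed letter leads from $1$ to $2$ and is blank at $2$. They define $9^{k-1}$ distinct languages, which exceeds $4^k$ for $k\ge3$.

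To reach $n^{nk}$, we omit the tests whose outcome is already known. We count the remaining ones by listing table entries in order of first use, as in the usual string encoding of accessible automata [1].

**Proposition 5** *Let $n\ge2$. For a white box $\mathcal W$ of size $m$ and a black box $\mathcal B$ of size at most $n$, the product can be learned with at most $2^{nk\log n}$ tests, each of length at most $(2n-1)m$.*

*Proof.* Go through $D(F)$ in increasing order. Test a word only if the members of $F$ consistent with the previous answers disagree on it. Every skipped answer is known, so we still learn $G=L(\mathcal B\times\mathcal W)$.

If $w$ is tested, some $L(\mathcal C\times\mathcal W)$ differs from $G$ on $w$ and on no earlier word of $D(F)$. Then $w=d(G,L(\mathcal C\times\mathcal W))$, which we call the *first error* of $\mathcal C$. It remains to count the words that are first errors.

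Call $ua\in L(\mathcal W)$ a *step* if $u\in G$ and $a\in\Sigma$. Every first error is a step. Let $z$ be the least step outside $G$, with $z=\infty$ if there is none.

Let $\mathcal C$ have first error $w\ne z$. For each step $ua\le w$, the candidate executes $u$, reaching some state $s$, and then *reads* the entry $(s,a)$. Go through the steps below $w$ in increasing order. Whenever a step other than $z$ reads an entry that no earlier step has read, write down its content, using $1$ for a blank. The result is the *code* of $\mathcal C$, a word over $\{1,\dots,n\}$.

*Codes have length less than $nk$.* Each entry contributes at most one symbol. The step $\min(z,w)$ is the first to read a blank, and that entry contributes none.

*Different first errors give different codes.* Let $\mathcal C,\mathcal C'$ have first errors $w<w'$, both different from $z$. They disagree on $w$, so there is a least step $v\le w$ at which they read different contents. Up to and including $v$ they read the same table positions, so the position read at $v$ is new, and the codes written before $v$ are equal. If $v=w$, the code of $\mathcal C$ ends while that of $\mathcal C'$ continues. If $v<w$, both candidates are right about $v$. As their contents differ, neither is blank, so $v\ne z$ and they write different states.

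Counting $z$ separately, the number of tests is at most
$$1+(1+n+\dots+n^{nk-1})\le n^{nk}.\qquad\square$$

## 5 Conclusion

Learning a grey product rests on the fact that $N$ languages have at most $N-1$ first differences. Applied to the possible products, it bounds the number of tests. Applied to the states of two candidates, it bounds their length.

For $n\ge2$ and $k\geq 3$, the worst-case length needed is exactly $(2n-1)m$. For $n\ge3$ and $k\ge4$, the worst-case number of tests over all white boxes is $2^{\Theta(nk\log n)}$. As in [7], choosing the tests involves enumerating the candidates, and we make no claim of practical efficiency.
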